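# Exponential Worst-Case Complexity of Sufficient Descent Methods with the Trust Region Property under the Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient methods are often safeguarded so that their directions satisfy the sufficient descent condition $g_k^Td_k=-\|g_k\|^2$ and the trust region property $\|d_k\|\le C\|g_k\|$. In this paper, the safeguard is shown to exclude polynomial worst-case complexity on smooth convex problems in $n$ variables. For every $C$ and every sufficiently small $\epsilon$, there is an explicit strongly convex function on which all such methods need $(\ln(1/\epsilon)/(100n^2))^n$ iterations to reach accuracy $\epsilon$ under worst-case Wolfe steps. The same order holds for uniformly random Wolfe steps, and the directions may be chosen with full knowledge of the function. Without the trust region property, $O(n^2\ln^2(1/\epsilon))$ iterations suffice on every smooth convex problem with a bounded level set. The exponent $n$ is exact when $C\ge\sqrt n$ and the function is well conditioned after an unknown linear change of variables. For general smooth convex problems with a bounded level set, a method with a larger, dimension-dependent $C$ needs $O(\ln^{3n-2}(1/\epsilon))$ iterations for fixed $n$.

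## 1. Introduction

Line search descent methods, and conjugate gradient methods in particular, are standard tools for the unconstrained problem

$$\min\{f(x):x\in\mathbb R^n\},\tag{1}$$

where $f$ has a continuous gradient $g$. They generate the points

$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,\dots,\tag{2}$$

and stop if $g_k=g(x_k)$ vanishes. The steplength is usually required only to satisfy the Wolfe conditions

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k,\tag{3}$$

where $0<\delta\le\sigma<1$. Convergence theorems are expected to hold for all such steps.

Powell [1] showed that the Polak–Ribière–Polyak method can fail on nonconvex functions, and many modifications followed. Gilbert and Nocedal [2] truncated its parameter, and Zhang, Zhou and Li [3] added a third term to its direction. Zheng and Shi [4] proposed the ZPRP direction

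$$d_k=-g_k+\frac{(g_k^Ty_{k-1})d_{k-1}-(g_k^Td_{k-1})y_{k-1}}{\max\{\mu\|d_{k-1}\|\|y_{k-1}\|,\|g_{k-1}\|^2\}},\qquad y_{k-1}=g_k-g_{k-1},\tag{4}$$

together with its ZHS and ZLS variants. With $C=1+2/\mu$, these directions have the sufficient descent and trust region properties

$$g_k^Td_k=-\|g_k\|^2,\qquad\|d_k\|\le C\|g_k\|,\tag{5}$$

which give global convergence under (3). Safeguards of this type remain in use [5,6]. The points allowed by (3) do not change when $d_k$ is multiplied by a positive number. Up to this rescaling, (5) is equivalent to the angle condition

$$-g_k^Td_k\ge\|g_k\|\|d_k\|/C,\qquad d_k\ne0.\tag{6}$$

Nocedal and Wright [7] warn that an angle test may slow a method down on ill-conditioned problems. De Klerk, Glineur and Taylor [8] and Uschmajew and Vandereycken [9] gave convergence rates that cover the least favorable directions allowed by such a test. Limitations of conjugate gradient recurrences were studied by Das Gupta et al. [10] and Kuruzov et al. [11], and those of predetermined stepsizes by Ma and Chen [12]. These results do not say what the *best* directions satisfying (5) can achieve. Oracle lower bounds do not settle this either, since they never exceed the order $n\ln(1/\epsilon)$ attained by cutting plane methods [13].

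This paper studies that question. Put $\ell=\ln(1/\epsilon)$. We obtain the following bounds on the number of iterations under worst-case Wolfe steps, for smooth convex problems with a bounded level set.

| Directions | Functions | Iterations |
|---|---|---|
| any rule satisfying (5), any $C$ | one explicit function, $\epsilon$ small | at least $(\ell/(100n^2))^n$ |
| no trust region property | all | $O(n^2\ell^2)$ |
| (5) with $C=\sqrt n$ | well conditioned after a linear map | $O(\ell^{n})$ for fixed $n$ |
| (5) with a large $C=C_n$ | all | $O(\ell^{3n-2})$ for fixed $n$ |

The lower bound places no restriction on memory, information or computation. It therefore covers (4), and also Newton and quasi-Newton methods with an angle test. Its proof forces the iterates to run through the states of a counter, in the spirit of the Klee–Minty example [14].

Section 2 introduces the test function, and Section 3 proves the lower bound. Section 4 gives the second and third bounds of the table, and Section 5 gives the last.

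## 2. The Test Function and Its Properties

Throughout, $0<\epsilon\le1/2$ and $f^*=\min f$. We take $n\ge2$ unless stated otherwise.

**Assumption 1.** (i) $f$ is convex, and $\|g(x)-g(y)\|\le\|x-y\|$ for all $x,y$. (ii) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ has diameter at most 1.

This is a normalization: for Lipschitz constant $L$ and diameter $R$, replace $\epsilon$ by $\epsilon/(LR^2)$. The assumption is inherited by the restriction of $f$ to an affine subspace through an iterate, with that iterate as starting point. If $D(x)$ denotes the diameter of $\{z:f(z)\le f(x)\}$, then on $\Omega$

$$\tfrac12\|g(x)\|^2\le f(x)-f^*\le\|g(x)\|D(x),\qquad\|g(x)\|\le D(x)\le1.\tag{7}$$

Moreover, (3) gives the usual estimate

$$f(x_k)-f(x_{k+1})\ge\delta(1-\sigma)(g_k^Td_k)^2/\|d_k\|^2.\tag{8}$$

The next assumption describes problems whose only difficulty is bad scaling.

**Assumption 2.** $f\in C^2$, and $A\preceq\nabla^2f(x)\preceq\kappa A$ for all $x$, where $A$ is a positive definite matrix.

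Fix $C\ge1$ and $0<\nu<1$, and put $K=1+\ln(6/\nu)$. Suppose that

$$\ell\ge40n^2(K+n\ln n)+10n\ln C.\tag{9}$$

Define

$$\Lambda=\frac{\ell}{10n^2},\qquad\theta=e^{-\Lambda},\qquad M=\theta^{-5n},\qquad\lambda_i=\theta^{4(n+1-i)}\quad(1\le i\le n+1).$$

Then $\epsilon=M^{-2n}$, and (9) implies

$$\Lambda\ge4K,\qquad\theta\le\frac{\nu}{600n},\qquad\frac{nC}{M}\le\lambda_1,\qquad n\theta\Lambda^n\le1.\tag{10}$$

For the last inequality, write $\Lambda=nh$ with $h\ge4\ln n$. Then $\ln(n\Lambda^n)\le2n\ln n+nh/2\le\Lambda$.

Let $S=\operatorname{diag}(M^{n-1},\dots,M,1)$. The test problem is

$$\begin{gathered}\phi(u)=\frac12\|u\|^2+\frac1{16}\sum_{i=2}^n\lambda_i^2\Big(1-\cos\frac{u_{i-1}+u_i}{\lambda_i}\Big),\\ f(x)=\frac{\phi(Sx)}{2M^{2n-2}},\qquad Sx_0=\frac{(1,\dots,1)^T}{4\sqrt n}.\end{gathered}\tag{11}$$

It depends only on $n$ and $\epsilon$. In this section the subscripts $i,j$ denote coordinates.

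**Lemma 1.** *The function (11) is real analytic and strongly convex, with $f^*=0$. It satisfies Assumptions 1 and 2 with $\kappa=5/3$, and $\|Sx\|\le1/3$ on $\Omega$.*

**Proof of Lemma 1.** Since $\sum(v_{i-1}+v_i)^2\le4\|v\|^2$, we have $\frac34I\preceq\nabla^2\phi\preceq\frac54I$. This gives Assumptions 1(i) and 2. Both $\phi$ and $\nabla\phi$ vanish at 0, so

$$\tfrac38\|u\|^2\le\phi(u)\le\tfrac58\|u\|^2.$$

As $\|Sx_0\|=1/4$, every $x\in\Omega$ satisfies $\|x\|^2\le\|Sx\|^2\le5/48<1/9$. ☐

We now define the digits of the counter. Put $r_n(u)=u_n$ and

$$r_i(u)=u_i+\frac{\lambda_{i+1}}{16}\sin\frac{u_i+u_{i+1}}{\lambda_{i+1}}\qquad(i<n).$$

Then $|\partial_i\phi-r_i|\le\lambda_i/16$. The $i$th digit is

$$z_i(u)=\min\Big\{\Lambda,\ \max\Big\{0,\ \ln\frac{\theta\lambda_{i+1}}{|r_i(u)|}\Big\}\Big\}.\tag{12}$$

Thus $z_i=0$ when $|r_i|\ge\theta\lambda_{i+1}$, and $z_i=\Lambda$ when $|r_i|\le\lambda_i/\theta^2$. As a function of $r_i$, the digit has Lipschitz constant $\theta^2/\lambda_i$.

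The following lemma is the only place where the lower bound uses the trust region property. It shows that a digit can advance appreciably only when all lower digits are full.

**Lemma 2.** *Let $x\in\Omega$ and $g=g(x)\ne0$. Let $d$ satisfy (6), and let $x+bd\in\Omega$ with $b>0$. Put $u=Sx$ and $s=bSd$, and let $j$ maximize $|g_jd_j|$. Then, for $0\le t\le1$:*

*(a) $z_i(u)=\Lambda$ for $i<j$;*

*(b) $z_i(u+ts)-z_i(u)\le2\theta$ for $i>j$;*

*(c) $\rho(t)=r_j(u+ts)$ satisfies $7/8\le\rho'(t)/s_j\le9/8$.*

**Proof of Lemma 2.** By (6), $|g_j||d_j|\ge\|g\|\|d\|/(nC)$. Hence $\|g\|\le nC|g_j|$ and $\|d\|\le nC|d_j|$.

Let $p=\nabla\phi(u)$, so that $g$ is a positive multiple of $Sp$. Lemma 1 gives $\|p\|\le1$ and $\|s\|\le1$. By (10),

$$|p_i|\le\frac{nC}{M}|p_j|\le\lambda_1\quad(i<j),\qquad|s_i|\le\frac{nC}{M}|s_j|\le\lambda_1|s_j|\quad(i>j).$$

For $i<j$ we obtain $|r_i(u)|\le\lambda_1+\lambda_i/16\le\lambda_i/\theta^2$, which proves (a). For $i>j$, the function $r_i$ changes by at most $9\lambda_1/8$ along the segment, which proves (b). Finally, $|\rho'-s_j|\le(|s_j|+|s_{j+1}|)/16\le|s_j|/8$ if $j<n$, and $\rho'=s_j$ if $j=n$. ☐

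Next we show that an inexact step advances a digit by a bounded amount on average, and is likely to erase the digit below it.

**Lemma 3.** *In the setting of Lemma 2, let $t$ be uniformly distributed on a subinterval of $[0,1]$ of length at least $\nu$. Then:*

*(a) $\mathbb E\,z_j(u+ts)-z_j(u)\le K$;*

*(b) if $j\ge2$ and $|s_j|\ge\lambda_j/\theta$, then $z_{j-1}(u+ts)=0$ with probability at least $1/2$.*

**Proof of Lemma 3.** (a) If $\rho(0)=0$, the digit is full and cannot increase. Otherwise its increase is at most $V=\max\{0,\ln|\rho(0)/\rho(t)|\}$.

Let $0<y\le1/2$. If $|\rho(t)|\le y|\rho(0)|$ for some $t\in[0,1]$, then Lemma 2(c) gives $|\rho(0)|\le\frac94|s_j|$. The set of such $t$ therefore has length at most $2y|\rho(0)|/(\frac78|s_j|)\le6y$. It follows that

$$\mathbb P(V>h)\le\min\{1,\,6e^{-h}/\nu\}\qquad(h\ge0).$$

Integration over $h$ gives $\mathbb EV\le K$.

(b) Put $X(t)=(u_{j-1}+ts_{j-1})/\lambda_j$ and $Y(t)=(u_j+ts_j)/\lambda_j$. These functions are affine, and $|Y'|\ge1/\theta$. The digit $z_{j-1}$ is positive exactly when

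$$\big|X+\tfrac1{16}\sin(X+Y)\big|<\theta.\tag{13}$$

This requires $|X|\le1/8$. If $|X'|\ge1/(2\nu)$, then (13) holds on a set of length at most $\nu/2$, as required.

Otherwise $|X'+Y'|\ge1/(2\theta)$, so the sine has period at most $4\pi\theta$. During one period, $X$ varies by at most $2\pi\theta/\nu$. On that period, (13) confines the sine to an interval of length at most

$$16(2\theta+2\pi\theta/\nu)<1/4.$$

A sine spends at most the fraction $\arccos(3/4)/\pi<1/4$ of its period in such an interval. The remaining incomplete period has probability at most $4\pi\theta/\nu<1/4$. Hence (13) has probability at most $1/2$. ☐

## 3. Lower Complexity Bound under the Trust Region Property

In this section a *method* is any rule for choosing the directions in (2). It may depend on the whole function $f$, on the past, and on random choices. We first treat a line search whose result has relative uncertainty $\nu$.

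**Theorem 1.** *Suppose that (9) holds, and apply to (11) a method satisfying (6). Suppose that, given the past and $d_k$, the step $\alpha_k$ is uniformly distributed on an interval $[a_k,b_k]$ with*

$$b_k>0,\qquad0\le a_k\le(1-\nu)b_k,\qquad f(x_k+b_kd_k)\le f(x_k).$$

*Then, for every $k$,*

$$\mathbb P\big(f(x_k)-f^*\le\epsilon\big)\le k\Big(\frac{20Kn^2}{\ell}\Big)^n.$$

**Proof of Theorem 1.** By convexity, all iterates lie in $\Omega$. If the method stops, we keep its iterate fixed. Put $W=\Lambda/(2K)\ge2$ and

$$\Phi(x)=\sum_{i=1}^nW^{i-1}z_i(Sx).$$

Since $|r_i(Sx_0)|\ge1/(4\sqrt n)-\theta\ge\theta$, we have $\Phi(x_0)=0$. We claim that, given the past and $d_k$,

$$\mathbb E\,\Phi(x_{k+1})-\Phi(x_k)\le2K.\tag{14}$$

Apply Lemmas 2 and 3 with $b=b_k$ and $t=\alpha_k/b_k$. The digits below $j$ are full and cannot increase. Each digit above $j$ increases by at most $2\theta$. There are three cases for digit $j$.

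- If $|s_j|<\lambda_j/\theta$, it increases by at most $2\theta$, by Lemma 2(c).
- If $|s_j|\ge\lambda_j/\theta$ and $j=1$, it contributes at most $K$ in expectation.
- If $|s_j|\ge\lambda_j/\theta$ and $j\ge2$, the digits $j$ and $j-1$ together contribute at most $W^{j-1}K-W^{j-2}\Lambda/2=0$ in expectation.

By (10), the total is at most $K+2n\theta W^{n-1}\le K+2\le2K$. This proves (14), and so $\mathbb E\,\Phi(x_k)\le2Kk$.

Now let $f(x)\le\epsilon$ and $u=Sx$. Then $\frac38u_n^2\le\phi(u)\le2M^{-2}$, so $|u_n|\le\theta^2$ and $z_n(u)=\Lambda$. Thus

$$f(x)\le\epsilon\quad\Longrightarrow\quad\Phi(x)\ge W^{n-1}\Lambda=2KW^n.\tag{15}$$

Markov's inequality gives the bound $k/W^n$, which is the assertion. ☐

We can now prove the main result.

**Theorem 2.** *Let $0<\delta\le\sigma<1$, $C\ge1$ and $\ell\ge40n^2(5+n\ln n)+10n\ln C$. Put*

$$N=\Big(\frac{\ell}{100n^2}\Big)^n\ge2^n.$$

*For every method satisfying (5) and applied to (11), the following statements hold.*

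*(i) There are steps satisfying (3) for which $f(x_k)-f^*>\epsilon$ for all $k<N$.*

*(ii) If each step is drawn uniformly from the set of steps satisfying (3), then $\mathbb P(f(x_k)-f^*\le\epsilon)\le k/N$.*

**Proof of Theorem 2.** Let $h(\alpha)=f(x_k+\alpha d_k)$. By Lemma 1, $m\le h''\le5m/3$ for some $m>0$. The steps satisfying (3) therefore form an interval $[a_k,b_k]$ with

$$a_k\le\frac{(1-\sigma)|h'(0)|}{m},\qquad b_k\ge\frac{6(1-\delta)|h'(0)|}{5m}.$$

Hence Theorem 1 applies with $\nu=1/6$. In this case $K<5$ and $W^n\ge N$, which proves (ii).

For (i), use (14) to choose at each iteration a Wolfe step that increases $\Phi$ by at most $2K$. The conclusion follows from (15). ☐

In particular, for fixed $C$, reaching $O(n^3\ln n)$ digits of accuracy takes at least $2^n$ iterations. This remains true even for $C=2^{n^2}$. The ZPRP, ZHS and ZLS methods are covered for every $\mu>0$.

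A more accurate line search does not remove the effect. If $\alpha_k^*$ is the exact step, Theorem 1 applies to the interval $[(1-\nu)\alpha_k^*,\alpha_k^*]$, and $\nu$ enters only through its logarithm. The case $\nu=0$ is not covered.

The test function itself is easy. In the variables $u=Sx$, the Newton direction makes an angle of cosine at least $3/5$ with $-\nabla\phi$, and $\|\nabla\phi\|^2\ge\frac32\phi$. Every Wolfe step along it therefore multiplies $\phi$ by at most $1-\delta(1-\sigma)/3$. Newton's method without an angle test solves (11) in $O(\ell)$ iterations, with a constant independent of $n$.

## 4. Two Comparison Methods and Their Complexity

The methods of Sections 4 and 5 use only the iterates and their gradients, and they accept any steps satisfying (3). Their directions are always rescaled so that $g_k^Td_k=-\|g_k\|^2$. In this section, the constants in $O(\cdot)$ depend only on $\delta$ and $\sigma$.

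**Lemma 4.** *Let $n=1$ and let Assumption 1 hold. With descent directions and Wolfe steps, an iterate with $|g_k|\le\epsilon$ is reached in $O(\ell)$ iterations.*

**Proof of Lemma 4.** Fix a minimizer $x^*$. A step that reaches or crosses $x^*$ decreases $f$ by at least $\delta|g_k||x_k-x^*|\ge\delta(f(x_k)-f^*)$. By (7), there are $O(\ell)$ such steps while $|g_k|>\epsilon$.

Any other step gives $|g_{k+1}|\le\sigma|g_k|$. The iterates on a given side of $x^*$ move toward $x^*$, so $|g|$ is nonincreasing along them. Hence there are $O(\ell)$ steps of this kind on each side. ☐

We first drop the trust region property. The following algorithm combines the ellipsoid method [13,15] with line searches toward the center, an idea also used in geometric descent [15].

> **Algorithm 1** Sufficient Descent Ellipsoid Method
>
> **Step 0:** Let $E$ be the unit ball centered at $x_0$.
>
> **Step 1:** Let $c$ be the center of $E$. If $\|c-x_0\|>1$, set $v=c-x_0$ and go to Step 3.
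>
> **Step 2:** If the current iterate $x$ differs from $c$, iterate on the line through $x$ and $c$ until the slope of $f$ on it is at most $\epsilon/4$ in absolute value. Let $v$ be the current gradient.
>
> **Step 3:** Replace $E$ by the smallest ellipsoid containing $\{z\in E:v^T(z-c)\le0\}$. Go to Step 1.

**Theorem 3.** *Under Assumption 1, Algorithm 1 reaches $f(x_k)-f^*\le\epsilon$ in $O(n^2\ell^2)$ iterations.*

**Proof of Theorem 3.** Consider the run while $f(x)>f^*+\epsilon$. On the ball $Z$ of radius $\sqrt\epsilon$ about a minimizer, $f\le f^*+\epsilon/2$. Thus $Z\subset\Omega$, and the cuts from Step 1 retain $Z$.

After Step 2 we have $\|x-c\|\le2$. For $z\in Z$,

$$v^T(z-c)=v^T(z-x)+v^T(x-c)<-\epsilon/2+\epsilon/2=0.$$

Hence $Z\subset E$ throughout. Each execution of Step 3 multiplies the volume by at most $e^{-1/(2n)}$ [15], so there are at most $n^2\ell$ of them. By Lemma 4, each execution of Step 2 takes $O(\ell)$ iterations. ☐

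Theorems 2 and 3 show that the trust region property alone separates exponential from polynomial complexity.

Next we show that the exponent $n$ is exact under Assumption 2. The method applies the Gauss–Southwell rule in the eigenbasis of a learned matrix. Its updates are counted by a determinant argument, as in quasi-Newton theory [16]. Neither $A$ nor $\kappa$ needs to be known.

> **Algorithm 2** Variable Metric Method with $C=\sqrt n$
>
> **Step 0:** Set $\xi=\epsilon^2/(2n)$, $B=\xi I$ and $k=0$.
>
> **Step 1:** Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $B$ with eigenvalues $b_1\ge\dots\ge b_n$. Keep this basis while $B$ is unchanged.
>
> **Step 2:** Choose an index $j$ maximizing $|g_k^Tq_j|$. Take a Wolfe step along $d_k=-\|g_k\|^2q_j/(g_k^Tq_j)$.
>
> **Step 3:** Put $s=x_{k+1}-x_k$ and $y=g_{k+1}-g_k$. If $s^Ty>7n\,s^TBs$, replace $B$ by $\big(nB+yy^T/(s^Ty)\big)/(n+1)$. Increase $k$ and go to Step 1.

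**Theorem 4.** *The directions of Algorithm 2 satisfy (5) with $C=\sqrt n$. Under Assumptions 1 and 2, it reaches $f(x_k)-f^*\le\epsilon$ within $2(H+1)^n$ iterations, where*

$$H=1+\frac{7\kappa n^2}{\delta(1-\sigma)}\ln\frac{2n}{\epsilon^2}.$$

*Consequently, for fixed $n$, $\delta$, $\sigma$, $\kappa\ge5/3$ and $C\ge\sqrt n$, the optimal worst-case complexity under (3) and (5) on this class is $\Theta(\ln^n(1/\epsilon))$ as $\epsilon\to0$.*

**Proof of Theorem 4.** The first statement follows from $|g_k^Tq_j|\ge\|g_k\|/\sqrt n$.

The matrix $yy^T/(s^Ty)$ is bounded above by the average Hessian on the step. Hence $B\preceq I$ and $B\preceq\xi I+\kappa A$ throughout. Since $y^TB^{-1}y\ge(s^Ty)^2/(s^TBs)$, an update multiplies $\det B$ by

$$\Big(\frac n{n+1}\Big)^n\Big(1+\frac{y^TB^{-1}y}{n\,s^Ty}\Big)\ge\frac8e>e.$$

There are therefore at most $n\ln(1/\xi)\le H$ updates.

Consider an iteration without an update, with index $j$ and $f(x_k)-f^*>\epsilon$. Let $x_k+v$ minimize $f$ on $x_k+\operatorname{span}(q_1,\dots,q_j)$, and put $\Delta=f(x_k)-f(x_k+v)$. By (7), $\|g_k\|>\epsilon$, and so $1\ge\Delta\ge(g_k^Tq_j)^2/2\ge\xi$. Since $\|v\|\le1$,

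$$\Delta\le-g_k^Tv-\tfrac12v^TAv\le-g_k^Tv-\frac{v^TBv}{2\kappa}+\frac\xi2\le\frac\kappa2\sum_{i\le j}\frac{(g_k^Tq_i)^2}{b_i}+\frac\Delta2.$$

Thus $\Delta\le\kappa n(g_k^Tq_j)^2/b_j$. On the other hand, (3) and the absence of an update give

$$(1-\sigma)|g_k^Tq_j|\|s\|\le s^Ty\le7nb_j\|s\|^2.$$

It follows that

$$f(x_k)-f(x_{k+1})\ge\delta|g_k^Tq_j|\|s\|\ge\frac{\delta(1-\sigma)}{7\kappa n^2}\Delta.$$

In a stretch of consecutive iterations without updates and with all indices at most $j$, the affine subspace is fixed. Hence at most $H$ of these iterations have index $j$. By induction on $j$, the stretch has length at most $(H+1)^j-1$.

For $j=n$ the subspace is $\mathbb R^n$, regardless of updates. So at most $2H$ iterations of the whole run have an update or have index $n$. The run therefore has length at most $(2H+1)(H+1)^{n-1}$. The matching lower bound follows from Lemma 1 and Theorem 2. ☐

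## 5. Extension to General Convex Functions

We now remove Assumption 2. We construct methods $\mathcal M_n$ satisfying (6) with

$$C_n=\Big(\frac{5000}{1-\sigma}\Big)^{n-1}\sqrt{n!}.$$

Here $\mathcal M_1$ is the method of Lemma 4. For $n\ge2$ put

$$\omega=\frac1{50\sqrt n},\qquad\gamma=\frac{(1-\sigma)\omega}{100},\qquad\tau=\frac1{2(n+1)},$$

so that $C_n=C_{n-1}/\gamma$. We write $\hat v=v/\|v\|$. In this section, the constants in $O(\cdot)$ may also depend on $n$.

For a unit vector $w$, the procedure Align$(w)$ runs a fresh copy of $\mathcal M_{n-1}$ on the hyperplane through the current iterate orthogonal to $w$. It stops as soon as $\|g-(w^Tg)w\|\le\gamma\|g\|$. Until then the gradient of the restricted function has norm greater than $\gamma\|g\|$, so its directions satisfy (6) with $C=C_n$. On termination, $\hat g$ is within $2\gamma$ of $-w$ or of $w$. In the second case we say that the call *reverses*.

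We use Rado's theorem [17]: a finite measure with a density and bounded support has a *centerpoint* $c$, such that every closed half-space containing $c$ carries at least the fraction $2\tau$ of its mass. By separation, $c$ is interior to every closed convex set that misses less than this fraction.

A *label* is a pair $(e,m)$, where $e$ is a signed coordinate vector and $m\ge0$ is an integer. Each label has its own measure, initially Lebesgue measure on the unit ball about $x_0$. This measure expresses a guess of where the label will occur for the last time. It is updated as in the weighted majority algorithm [18].

> **Algorithm 3** The Method $\mathcal M_n$
>
> Perform the following *pass* for each coordinate vector $e$ in turn, cyclically. A pass ends at once when a call of Align after Step 0 reverses.
>
> **Step 0:** Call Align$(e)$. If it reverses, replace $e$ by $-e$.
>
> **Step 1:** Start a *round* at the current iterate $a$. Put $g=g(a)$ and $G=\|g\|$. Let $\pi$ be the measure of the label $(e,m)$ with $(1+\gamma)^{-m-1}<G\le(1+\gamma)^{-m}$. Put
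> $$F=\{z:-\hat g^T(z-a)\ge\tfrac\omega4\|z-a\|\}.$$
> If $F$ misses more than the fraction $\tau$ of $\pi$, go to Step 3.
>
> **Step 2:** Let $c$ be a centerpoint of $\pi$. Take a Wolfe step along $c-a$ to $a_+=a+s$. Put
> $$P_1=\{z:g^T(z-a)\ge2g^Ts\},\qquad P_2=\{z:(g(a_+)-\sigma g)^T(z-a_+)\ge0\}.$$
> Set $P=P_1\cup(P_2\cap F)$ and go to Step 4.
>
> **Step 3:** Cover the complement of $F$ by at most $J=(1+8/\omega)^n$ closed convex cones with vertex $a$, on each of which $-\hat g^T(z-a)\le\frac\omega2\|z-a\|$. Let $c$ be a centerpoint of the restriction of $\pi$ to a cone of largest mass. With $x$ denoting the current iterate, repeatedly call Align on the unit vector along $-\hat g+\omega(x-c)/\|x-c\|$, until a call ends with $g(x)^T(c-x)\ge0$. Set $P=\{z:g(x)^T(z-x)\ge0\}$.
>
> **Step 4:** Halve the density of $\pi$ on $P$. Call Align$(e)$ and go to Step 1.

In Step 2, $c$ is interior to $F$. The direction $c-a$ therefore satisfies (6) with $C=4/\omega\le C_n$.

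For the cones in Step 3, take a maximal $\omega/4$-separated set of unit directions outside $F$, and use the caps of radius $\omega/4$ around them. The point $c$ is interior to its cone, so $c\ne a$. Note also that every round starts with $\|\hat g+e\|\le2\gamma$.

In Lemmas 5–7, Assumption 1 holds, and we consider the run before the first iterate with $\|g_k\|\le\epsilon$.

**Lemma 5.** *An execution of Step 3 makes $O(\ell)$ calls of Align. The lengths of their net displacements sum to at most $7D(a)$.*

**Proof of Lemma 5.** Let $v$ and $v'$ be the values of $x-c$ before and after a call Align$(w)$. Suppose that $\|v\|\ge\|a-c\|$, as is true at the first call. Convexity gives $-\hat g^T(x-a)\ge0$, so $-\hat g^Tv\ge-\frac\omega2\|v\|$. Consequently

$$w^Tv'=w^Tv\ge\tfrac\omega3\|v\|.$$

If the call does not end Step 3, then the new unit gradient is within $2\gamma$ of $-w$ and has a positive inner product with $v'$. Hence $2\gamma\|v'\|\ge\frac\omega3\|v\|$, which gives $\|v'\|\ge2\|v\|$. In particular, the supposition holds at the next call.

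The displacement of such a call has length between $\|v'\|/2$ and $3\|v'\|/2$, and at most $D(a)$. Thus $\|v'\|\le2D(a)$, and these lengths sum to at most $6D(a)$. The last call adds at most $D(a)$.

Each such call also contains at least one iteration. Since $f$ is 1-Lipschitz on $\Omega$, (8) shows that its displacement is at least $\delta(1-\sigma)\epsilon^2/C_n^2$. The doubling can therefore occur only $O(\ell)$ times. ☐

**Lemma 6.** *There are $O(\ell)$ passes.*

**Proof of Lemma 6.** Consider a complete cycle of $n$ passes, and let $D$ be the diameter of the level set at its start. Let the last round of one of these passes begin at $a$ and end at $b$.

If this round uses Step 2 with $\|s\|\ge\omega D$, then

$$f(a)-f(b)\ge\delta\tfrac\omega4G\|s\|\ge\tfrac14\delta\omega^2\big(f(a)-f^*\big).\tag{16}$$

Otherwise $e^T(b-a)\le21\omega D$. For Step 2 this is clear, because Align$(e)$ preserves $e^Tx$. For Step 3 it follows from Lemma 5, because every vector $w$ used there is within $2\omega+2\gamma\le3\omega$ of $e$.

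The last call reverses, so the unit gradient at $b$ is within $2\omega+4\gamma\le3\omega$ of $e$. By convexity, every $z$ with $f(z)\le f(b)$ satisfies

$$e^T(z-a)\ge-2\gamma D,\qquad e^T(z-b)\le3\omega D.$$

This level set thus has width at most $25\omega D=D/(2\sqrt n)$ in the direction $e$.

Hence, in each cycle, either (16) holds at least once or the diameter is halved. By (7), the nonincreasing quantity $(f(x_k)-f^*)D(x_k)$ lies in $[\epsilon^3/2,1]$. There are therefore $O(\ell)$ cycles. ☐

**Lemma 7.** *The measure of each label is updated $O(\ell)$ times.*

**Proof of Lemma 7.** We first show that every update removes a fixed fraction of the mass. In Step 2, write $s=\alpha(c-a)$. If $\alpha\ge1/2$, then $c\in P_1$. Otherwise the second condition in (3) gives $c\in P_2$. In both cases $P$ carries at least the fraction $\tau$ of $\pi$. In Step 3, $P$ is a half-space containing $c$, so it carries at least the fraction $2\tau^2/J$. Each update thus multiplies the mass by at most $1-\tau^2/J$.

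We now bound the mass from below at the start $\bar a$ of any round with this label. Put $r=\gamma\epsilon/2$, and let $Z$ be the ball of radius $r/2$ centered at $\bar a-r\,g(\bar a)/\|g(\bar a)\|$. For $z\in Z$,

$$f(z)\le f(\bar a)-\tfrac12r\epsilon+\tfrac98r^2\le f(\bar a)-\tfrac14r\epsilon,\qquad\|g(z)-g(\bar a)\|\le\gamma\epsilon.\tag{17}$$

In particular, $Z\subset\Omega$.

Fix $z\in Z$ and an earlier round with the same label, with its data $a,g,G$. Equality of the labels gives $\|g(\bar a)-g\|\le5\gamma G$, and so $\|g(z)-g\|\le6\gamma G$. If that round uses Step 3, then $z\notin P$, by (17) and convexity.

Suppose that it uses Step 2, and put $p=-g^T(z-a)\ge f(a)-f(z)>0$. If $z\in F\setminus P_1$, then $-g^Ts<p/2$. Since $a_+\in F$ as well,

$$g^T(z-a_+)<-\frac p2,\qquad\|z-a_+\|\le\|z-a\|+\|s\|\le\frac{6p}{\omega G}.$$

Monotonicity of the gradient now gives

$$(g(a_+)-\sigma g)^T(z-a_+)\le(g(z)-\sigma g)^T(z-a_+)\le-\frac{(1-\sigma)p}{2}+\frac{36\gamma p}{\omega}<0.$$

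Hence $z\in P$ is possible only when $z\in P_1$. In that case the first condition in (3) gives

$$f(a)-f(a_+)\ge\delta p/2\ge\tfrac\delta2\big(f(a)-f(z)\big).$$

Up to $\bar a$, the nonincreasing difference $f(x_k)-f(z)$ stays in $[r\epsilon/4,1]$. The density at $z$ has therefore been halved only $O(\ell)$ times. The mass is thus at least $2^{-O(\ell)}\operatorname{vol}(Z)=e^{-O(\ell)}$. Comparison with the first paragraph proves the lemma. ☐

**Theorem 5.** *The directions of $\mathcal M_n$ satisfy (5) with $C=C_n$. Under Assumption 1 and for any steps satisfying (3), the method reaches $\|g_k\|\le\epsilon$, and hence $f(x_k)-f^*\le\epsilon$, in $O(\ell^{3n-2})$ iterations. The constant depends only on $n$, $\delta$ and $\sigma$.*

**Proof of Theorem 5.** The statement about directions was checked above. For the complexity we use induction on $n$, starting from Lemma 4.

While $\epsilon<\|g_k\|\le1$, only $O(\ell)$ labels can occur. Every round either updates a measure or is the last round of its pass. Lemmas 6 and 7 therefore give $O(\ell^2)$ rounds, and Lemma 5 gives $O(\ell^3)$ calls of Align.

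During a call, the gradient of the restricted function has norm greater than $\gamma\epsilon$. By the induction hypothesis, the call takes $O(\ell^{3n-5})$ iterations. Each round contains at most one further iteration. The total is $O(\ell^{3n-2})$. ☐

## 6. Conclusions

The trust region property makes global convergence easy to prove, but it rules out polynomial worst-case complexity under the Wolfe line search, whatever formula produces the directions. On badly scaled problems, the optimal order for $C\ge\sqrt n$ is exactly $\ln^n(1/\epsilon)$. On general smooth convex problems and for $C\ge C_n$, the optimal exponent of the logarithm lies between $n$ and $3n-2$.

These are theoretical statements about iteration counts. The test function is extremely ill conditioned, and Algorithm 3 is not intended for computation. This paper does not determine the exact exponent for general convex functions or the smallest constant that can replace $C_n$. It also does not treat perfectly exact line searches.
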